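# Short Proofs for Learned Bloom Filters, and for Optimizing by Sandwiching

Claude

*Autonomous unpublished manuscript*

## Abstract

Mitzenmacher proved that the false positive rate of a learned Bloom filter on a test set predicts its rate on future queries from the same distribution. He also found the best way to divide memory in a sandwiched learned Bloom filter. We revisit both results: (1) we prove the prediction theorem from scratch, with twice the original exponent, by moving a single false positive from one sample to the other; and (2) we obtain the best sandwich, its false positive rate, and the largest worthwhile size of the learned function from one use of the arithmetic-geometric mean inequality.

## 1 Introduction

The paper "A Model for Learned Bloom Filters, and Optimizing by Sandwiching" [9] gave a mathematical footing to a data structure proposed by Kraska et al. [7]. In this structure a learned function guesses whether a query belongs to a set of keys, and a small Bloom filter stores the keys that the function misses. How often the structure errs depends on the queries, so its false positive rate has to be measured.

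The one formally stated theorem of [9], its Theorem 4, justifies this measurement. If $X$ and $Y$ are the rates observed on a test set $\mathcal T$ and a query set $\mathcal Q$ sampled from the same distribution, then

$$\Pr(|X-Y|\ge \epsilon)\le e^{-\Omega(\epsilon^2\min(|\mathcal T|,|\mathcal Q|))}. \tag{1}$$

Recent work continues to rely on this guarantee [11]. The other main result of [9] concerns sandwiching, in which a second Bloom filter is placed ahead of the learned function. Once the memory budget is large enough, the best size for the backup filter does not depend on the budget.

We give simpler proofs of both. For the first, moving one false positive from $\mathcal Q$ to $\mathcal T$ widens the gap $X-Y$ by a fixed step. If the gap was at least $d>0$, the move multiplies the probability of the outcome by at most $e^{-4d}$, and repeating this observation proves (1). For the second, the false positive rate of a sandwich is a weighted average of two numbers whose weighted geometric mean is fixed by the budget. The optimum makes the two numbers equal.

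Both tools are classical, and we identify the closest earlier arguments as we go. Our contribution is the short route to the two results.

## 2 Review: Learned Bloom Filters

### 2.1 Definition of the Data Structure

We use the model of [9]. A Bloom filter for a set accepts all members of the set and may also accept some non-members.

**Definition 1.** A *learned Bloom filter* $(f,\tau,B)$ for a key set $\mathcal K$ consists of a function $f$ from the universe to $[0,1]$, a threshold $\tau$, and a *backup* Bloom filter $B$ for $\{z\in\mathcal K: f(z)<\tau\}$. It accepts a query $z$ when $f(z)\ge\tau$ or $B$ accepts $z$. An accepted query outside $\mathcal K$ is a *false positive*.

**Definition 2.** The *empirical false positive rate* on a sample of non-keys is the fraction of the sample that the filter accepts.

As in the proof in [9], the filter is fixed, and the samples are independent draws from a distribution $\mathcal D$ on non-keys, counted with multiplicity. (A random filter built independently of the samples is handled by conditioning on it.) Throughout, we write

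$$t=|\mathcal T|,\qquad q=|\mathcal Q|,\qquad n=\min(t,q),\qquad h=\frac1t+\frac1q\le\frac2n .$$

### 2.2 Earlier Proofs

The proof in [9] applies a Chernoff bound to each of $X$ and $Y$, and joins the two estimates by the triangle inequality and a union bound. Its explicit conclusion is

$$\Pr(|X-Y|\ge\epsilon)\le 2e^{-\epsilon^2t/2}+2e^{-\epsilon^2q/2}. \tag{2}$$

The work lies in the cited Chernoff bound. That bound has many proofs, including combinatorial ones [8, 10], and each gives a proof of (1) in two stages.

The most direct earlier route we know is Hoeffding's two-sample inequality [5], which gives the bound $2e^{-2\epsilon^2/h}$. Its proof applies Markov's inequality to $e^{\lambda(X-Y)}$, factors the expectation, bounds each factor by a second-order estimate (Hoeffding's lemma), and optimizes $\lambda$. We need none of these steps.

Our proof instead compares neighboring terms of a distribution, an old method for binomial tails [2]. The closest work is that of Vapnik [13], who used such ratios to compare frequencies on the two halves of a sample. Hush and Scovel [6] extended his argument to general hypergeometric distributions; see [3] for a statement and comparisons. Their bound also gives (1), after conditioning on the total number of false positives. The device of iterating an inequality between shifted tails appears in Arratia and Baxendale [1].

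What shortens the argument here is that we bound the ratio of neighboring terms by the odds ratio of the two *observed* rates, and bound this in turn by a function of their gap alone. There is then no conditioning, no mean or mode to locate, and no product of ratios to estimate.

## 3 Predicting the False Positive Rate

### 3.1 Moving One False Positive

**Theorem 3.** *Let $X$ and $Y$ be the empirical false positive rates of a learned Bloom filter on samples $\mathcal T$ and $\mathcal Q$ from $\mathcal D$. For every $\epsilon>0$,*

$$\Pr(|X-Y|\ge\epsilon)\;\le\; e^{2\epsilon-2\epsilon^2/h}\;\le\; e^{2\epsilon-\epsilon^2n}.$$

Only $\epsilon\le1$ matters, so the probability is at most $e^{2-\epsilon^2n}$, which is (1).

**Proof:** Let $p$ be the probability that the filter accepts a draw from $\mathcal D$. The probability of $i$ false positives in $\mathcal T$ and $j$ in $\mathcal Q$ is

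$$P(i,j)=\binom ti\binom qj\,p^{i+j}(1-p)^{t+q-i-j}.$$

Fix $d>0$. A pair of counts giving $X-Y\ge d+h$ has $X>0$ and $Y<1$, so it equals $(i+1,j-1)$ for a unique pair with $0\le i<t$ and $0<j\le q$. The rates $x=i/t$ and $y=j/q$ of this pair satisfy $x-y\ge d$, and hence $0<y<x<1$. The two pairs have the same total, so

$$P(i+1,j-1)=\frac{t-i}{i+1}\cdot\frac{j}{q-j+1}\,P(i,j)\le\frac{1-x}{x}\cdot\frac{y}{1-y}\,P(i,j)\le e^{-4d}P(i,j).$$

The last step holds because $\ln\frac{z}{1-z}$ has slope $\frac1{z(1-z)}\ge4$ on $(0,1)$.

Summing over these pairs gives $\Pr(X-Y\ge d+h)\le e^{-4d}\Pr(X-Y\ge d)$. Adding the same inequality with the two samples exchanged, we get

$$\Pr(|X-Y|\ge d+h)\le e^{-4d}\,\Pr(|X-Y|\ge d).$$

The claimed bound $g(\epsilon)=e^{2\epsilon-2\epsilon^2/h}$ is at least $1$ on $(0,h]$ and satisfies $g(d+h)=e^{-4d}g(d)$. The first inequality of the theorem therefore follows by induction on $\lceil\epsilon/h\rceil$. The second follows from $h\le2/n$. ∎

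### 3.2 Additional Benefits and Limitations

The remarks here compare Theorem 3 with earlier statements and are not needed for its proof.

**The explicit bound (2) is recovered.** We check that the probability is always at most $2e^{-\epsilon^2n/2}$, the larger of the two terms in (2). Since $2\epsilon-\epsilon^2n/2\le 2/n$, Theorem 3 gives the bound $e^{2/n}e^{-\epsilon^2n/2}$, and $e^{2/n}<2$ for $n\ge3$.

For $n\le2$ and $\epsilon\le 1$, put $v=\epsilon^2n/2\le1$. If $v\le1/2$, then $2e^{-v}>1$. Otherwise, since $X-Y$ has mean zero and variance at most $1/(2n)$, Chebyshev's inequality gives the bound $1/(4v)<1/2<2e^{-v}$.

**No leading constant is needed once $\epsilon\ge4/n$.** In this range Theorem 3 gives the bound $e^{-\epsilon^2n/2}$ outright. Any reading of (1) must allow either a leading constant or some restriction on $\epsilon$. To see this, take $p=1/2$, $t=n$, $q=n+1$ and $\epsilon=1/(tq)$. The probability is then $1-4^{-n}$, which exceeds $e^{-c\epsilon^2n}$ for every fixed $c>0$ and all large $n$.

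**The exponent matches Hoeffding's.** Theorem 3 replaces his leading factor $2$ by $e^{2\epsilon}$, which is smaller exactly when $\epsilon<(\ln2)/2\approx0.35$. For example, take $t=q=10^6$ and $\epsilon=0.003$. Then (2) gives about $0.044$, Hoeffding's inequality about $0.00025$, and Theorem 3 about $0.00012$.

**Independence can be weakened.** The proof uses only that $P(i,j)$ is $\binom ti\binom qj$ times a function of $i+j$. This also holds when a fixed log of $t+q$ queries is split uniformly at random into $\mathcal T$ and $\mathcal Q$. The proof does rely on each query having just two outcomes, so it does not replace Hoeffding's argument for general bounded variables.

## 4 Sandwiched Learned Bloom Filters

### 4.1 The Sandwich Structure

A sandwiched filter first checks a query against an initial Bloom filter for all of $\mathcal K$, and sends the survivors to a learned Bloom filter.

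In the model of [9] there are $m$ keys. The learned function misses a fraction $F_n$ of them and accepts a non-key with probability $F_p$. A Bloom filter with $s$ bits per stored key has false positive rate $\alpha^s$. We take $\alpha,F_p,F_n\in(0,1)$, as the formulas of [9] require.

A budget of $bm$ bits is split into $b_1m$ bits for the initial filter and $b_2m$ bits for the backup filter. The backup stores $F_nm$ keys, so the false positive rate is

$$R=\alpha^{b_1}\left(F_p+(1-F_p)\alpha^{b_2/F_n}\right),\qquad b_1+b_2=b.$$

The analysis in [9] differentiates $R$, solves for the stationary point, and substitutes back to find the rate and the allowable size of $f$. Vaidya et al. [12] treat the sandwich as the two-region case of their partitioned filter. They use the Karush-Kuhn-Tucker conditions and show that the space saved is proportional to a Kullback-Leibler divergence. The quantity $G$ below is that divergence divided by $\ln(1/\alpha)$, and this interpretation is theirs.

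### 4.2 Analyzing the Sandwich

We use the weighted arithmetic-geometric mean inequality [4]: for $A,C>0$ and $0<w<1$, we have $(1-w)A+wC\ge A^{1-w}C^w$, with equality exactly when $A=C$. This is just the strict concavity of the logarithm, and we apply it as in the familiar proof of Gibbs' inequality.

**Theorem 4.** *Let*

$$b_2^*=F_n\log_\alpha\frac{F_p}{(1-F_p)\left(\frac1{F_n}-1\right)},\qquad G=(1-F_n)\log_\alpha\frac{F_p}{1-F_n}+F_n\log_\alpha\frac{1-F_p}{F_n}.$$

*For all real $b_1,b_2$ with $b_1+b_2=b$, we have $R\ge\alpha^{b+G}$, with equality exactly when $b_2=b_2^*$.*

**Proof:** Put $A=\frac{F_p}{1-F_n}\,\alpha^{b_1}$ and $C=\frac{1-F_p}{F_n}\,\alpha^{b_1+b_2/F_n}$. Then

$$R=(1-F_n)A+F_nC\;\ge\;A^{1-F_n}C^{F_n}=\alpha^{b_1+b_2+G}.$$

Equality holds exactly when $A=C$, which is the equation $b_2=b_2^*$. ∎

The conclusions of [9] can now be read off. Whenever $0\le b_2^*\le b$, the best backup filter has $b_2^*m$ bits, regardless of $b$. The best rate is

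$$\alpha^{b+G}=A=\alpha^{b-b_2^*}\frac{F_p}{1-F_n}.$$

If $f$ occupies $\zeta$ bits, a standard Bloom filter of the same total size has rate $\alpha^{b+\zeta/m}$. The best sandwich therefore does at least as well exactly when

$$\zeta/m\le G=\log_\alpha\frac{F_p}{1-F_n}-b_2^*,$$

which is the size criterion of [9].

If $b_2^*$ lies outside $[0,b]$, the best feasible $b_2$ is the nearer endpoint. Indeed, for fixed $b$ the rate $R$ is a positive combination of exponentials in $b_2$, so it is convex, and its minimum is at $b_2^*$.

For the example in [9], with $F_p=0.01$, $F_n=0.5$ and $\alpha=0.6185$, we get $b_2^*\approx4.78$ and $G\approx3.36$. (The first value is given as about $6$ in [9], although the formula is the same.) Once the budget reaches $b_2^*$, this learned function is worth about $3.36$ extra bits per key.

## 5 Conclusion

The prediction theorem for learned Bloom filters follows from one ratio of binomial coefficients and an induction, without any appeal to a concentration inequality. The analysis of sandwiching follows from one comparison of two means. The second proof also explains why the backup filter stops growing: the optimum balances $A$ against $C$, and bits given to the initial filter shrink both by the same factor.
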